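# Exact Reductions between Discrete Information Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods treat each φ-divergence through its own proximity operator, which for the Kullback–Leibler and Jeffreys divergences requires an inner root-finding loop. We ask when one such operator can replace another exactly, at the price of a fixed number of auxiliary variables and Lorentz cone constraints. We first show that both inner loops can be removed. The Jeffreys divergence reduces to a function whose proximity operator involves only square roots and logarithms, and the Kullback–Leibler divergence needs one additional value of the Lambert function. We then determine all pairwise reductions among the Kullback–Leibler, Jeffreys, Jensen–Shannon, Hellinger, chi-square, Rényi and $I_\alpha$ divergences. Kullback–Leibler reduces to its two classical symmetrizations taken together, but to neither alone. It can replace every $I_\alpha$ divergence, but no Rényi divergence of irrational order. Reductions between Rényi orders are governed by finite Markov chains: order $\pi$ can replace orders $2\pi$ and $\pi+1$, but not $\pi/2$ or $\pi^2$.

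## 1 Introduction

Many problems in information theory and estimation involve a divergence between two vectors that are both unknown. El Gheche, Chierchia and Pesquet [1] brought these problems within reach of proximal splitting by computing the joint proximity operators of six families of divergences. Their formulation also accepts linear operators and additional convex terms. It is thus possible, in principle, to minimize one divergence with the operator of another. This paper determines when that can be done.

### 1.1 Proximity operators of divergences

In [1], each operator is expressed through the root of a scalar equation. The equations of the Kullback–Leibler and Jeffreys divergences are transcendental, and they are solved by Newton iterations. This approach has been developed for general perspective functions [2, 3], for nonlinear scalings [4], and for the exponential cone [5]. For these two divergences, the resulting formulas still contain an equation to be solved numerically.

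### 1.2 Lifts of convex sets

Auxiliary variables have been studied mostly for constraints. Rational powers are representable with Lorentz cones [6], and so is every closed convex semialgebraic subset of the plane [7]. Relative entropy constraints have a large modelling power [8]. Obstructions to lifts have been derived from slack factorizations [9], chains of faces [10], and positive maps on real closed fields [11].

The proximity operator of a divergence gives access to it as a *penalty*, which is weaker than having it as a constraint (see Example 3.5). Some reductions between penalties are classical, notably the expression of $I_\alpha$ as a minimum of two Kullback–Leibler terms (see [12]). We are not aware of earlier work on which reductions exist.

### 1.3 Contributions

Theorem 3.2 replaces the root-finding steps of [1] for the Kullback–Leibler and Jeffreys divergences by explicit formulas. Theorem 3.4 classifies the reductions. Its positive statements use only Lorentz cones. Its negative statements hold even if arbitrary semialgebraic, differentiable or one-variable convex terms are allowed.

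The negative statements build on two existing ideas. One is Ax's independence argument for logarithmic differentials [13, 14], which we combine with the monotonicity of normal cones. The other is the use of coefficientwise maps on generalized power series, due to Bodirsky, Kummer and Thom [11].

### 1.4 Organization

Section 2 defines reductions, and Section 3 presents the main results. Section 4 relates reductions to lifts of planar sets. Section 5 constructs the reductions, and Section 6 shows that there are no others. Section 7 concludes.

### 1.5 Notation

We write $\operatorname{prox}_f(\bar z)$ for the minimizer of $f+\frac12\|\cdot-\bar z\|^2$, $\iota_C$ for the indicator function of $C$, and $N_C$ for its normal cone. The principal branch of the Lambert function is $W$, and $\mathbb Q_+$ is the set of nonnegative rationals. A Lorentz cone is a set $\{(x,r):\|x\|\le r\}$, the half-line included. An inequality $r^2\le ab$ is understood to include $a,b\ge0$, so that it is a Lorentz cone constraint. Semialgebraic and definable objects may have arbitrary real parameters.

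## 2 Problem formulation

### 2.1 Divergences under study

The problems addressed in [1] have the form

$$\underset{x}{\text{minimize}}\quad D(Ax+u,Bx+v)+\sum_s G_s(T_sx),\qquad D(p,q)=\sum_i\Phi(p^{(i)},q^{(i)}).\tag{1}$$

We call *generator* a proper, lower semicontinuous, sublinear function $\Phi$ on $\mathbb R^2$ whose domain lies in $[0,+\infty[^2$ and has nonempty interior. We consider the generators given, for $p,q>0$, by

$$
\begin{aligned}
\mathrm{KL}(p,q)&=p\ln(p/q)+q-p,\\
\mathrm J(p,q)&=(p-q)\ln(p/q),\\
\mathrm{JS}(p,q)&=p\ln\tfrac{2p}{p+q}+q\ln\tfrac{2q}{p+q},\\
I_\alpha(p,q)&=\alpha p+(1-\alpha)q-p^\alpha q^{1-\alpha}\qquad(0<\alpha<1),\\
R_\alpha(p,q)&=p^\alpha q^{1-\alpha}\qquad(\alpha>1),
\end{aligned}\tag{2}
$$

and extended by lower semicontinuity. The Hellinger generator is $2I_{1/2}$, and the chi-square generator is $R_2$ plus a linear function. Thus (2) covers the list in [1], together with the Jensen–Shannon divergence.

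### 2.2 Exact reductions

**Definition 2.1.** A generator $\Psi$ *reduces* to a set $\mathcal F$ of generators, written $\Psi\preceq\mathcal F$, if

$$(\forall z\in\mathbb R^2)\qquad \Psi(z)=\min_{x\in\mathbb R^n}\ \sum_{k=1}^K f_k\big(A_k(z,x)+a_k\big).\tag{3}$$

Here the $A_k$ are linear, and the minimum is attained whenever it is finite. Each $f_k$ is a member of $\mathcal F$, a linear function, or the indicator function of a Lorentz cone.

We say that $\Psi$ *weakly reduces* to $\mathcal F$ if the $f_k$ may also be proper convex functions of the following kinds: semialgebraic functions, differentiable functions, functions of one variable, and indicator functions of planar sets.

Both relations are transitive. If $\Psi\preceq\Phi$, applying (3) to each coordinate turns a problem (1) for $\Psi$ into an equivalent problem for $\Phi$, whose size is larger by a constant factor. Weak reductions also cover the epigraphical projections of [1], since these are projections onto planar sets.

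**Problem 2.2.** Which generators in (2) reduce to which others? Do KL and J reduce to generators with explicit proximity operators?

## 3 Main results

### 3.1 Removing the inner loops

For a generator $q\varphi(p/q)$, the scalar equation of [1] can be written in the ratio $t=p/q$ as

$$\bar p-t\bar q=\gamma h_\varphi(t),\qquad h_\varphi(t)=(1+t^2)\varphi'(t)-t\varphi(t).\tag{4}$$

The map $\varphi\mapsto h_\varphi$ is linear, and it sends $t\ln t$ to $(1+t^2)+\ln t$. Each of these two summands alone gives a solvable equation. This leads us to define

$$
\begin{aligned}
\varphi_U(t)&=\sqrt{1+t^2}\,\operatorname{arsinh}t &&\text{on } T_U=[0,+\infty[,\\
\varphi_V(t)&=t\ln t-\varphi_U(t)&&\text{on } T_V=[0,1].
\end{aligned}
$$

For $\Phi\in\{U,V\}$, let $\Phi(p,q)=q\varphi_\Phi(p/q)$ if $q>0$ and $p/q\in T_\Phi$. Set $\Phi(0,0)=0$, and $\Phi=+\infty$ elsewhere.

**Lemma 3.1.** *$U$ and $V$ are generators. Let $\gamma>0$ and $(\bar p,\bar q)\in\mathbb R^2$, and set*

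$$t_U=\frac{-\bar q+\sqrt{\bar q^2+4\gamma(\bar p-\gamma)}}{2\gamma},\qquad t_V=\exp\Big(\frac{\bar p}\gamma-W\big(\tfrac{\bar q}{\gamma}e^{\bar p/\gamma}\big)\Big).$$

*For $\Phi\in\{U,V\}$, let $m(t)=(t\bar p+\bar q-\gamma\varphi_\Phi(t))/\sqrt{1+t^2}$. Take as candidates the finite endpoints of $T_\Phi$, and $t_\Phi$ if it is defined over the reals and lies in $T_\Phi$. If $t$ maximizes $m$ among the candidates, then*

$$\operatorname{prox}_{\gamma\Phi}(\bar p,\bar q)=\frac{\max\{m(t),0\}}{\sqrt{1+t^2}}\,(t,1).$$

*Proof.* With $s=\operatorname{arsinh}t\le t$, we have

$$(1+t^2)^{3/2}\varphi_U''=s+t\sqrt{1+t^2},\qquad (1+t^2)^{3/2}\varphi_V''=t^{-1}\sqrt{1+t^2}-s.$$

These are positive inside $T_U$ and $T_V$, respectively. Since moreover $\varphi_U(t)/t\to+\infty$, both perspectives are generators.

On the ray spanned by $(t,1)$, the proximal objective is minimized at distance $\max\{m(t),0\}$ from the origin. Its value there is $-\frac12\max\{m(t),0\}^2$ plus a constant. As the proximal point exists, it suffices to show that every interior local maximizer of $m$ equals $t_\Phi$.

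Now $m'(t)=(1+t^2)^{-3/2}(\bar p-t\bar q-\gamma h(t))$, where $h(t)=1+t^2$ for $U$ and $h(t)=\ln t$ for $V$. A local maximizer satisfies (4) and $\bar q+\gamma h'(t)\ge0$. For $U$, it is therefore the larger root of a quadratic equation, which is $t_U$. For $V$, the number $w=t\bar q/\gamma$ satisfies $we^w=(\bar q/\gamma)e^{\bar p/\gamma}$ and $w\ge-1$, which gives $t_V$. ∎

**Theorem 3.2.** *For every $(p,q)\in\mathbb R^2$,*

$$\mathrm J(p,q)=\min_{a,b,r}\big\{2U(a,b)\ :\ |p-q|\le r,\ \ \sqrt{a^2+b^2}\le r,\ \ r^2\le a(p+q)\big\},\tag{5}$$

$$\mathrm{KL}(p,q)=q-p+U(p,p+q)+V(p,p+q)+\mathrm J(p+q,q).\tag{6}$$

*Hence $\mathrm J\preceq U$ and $\mathrm{KL}\preceq\{U,V\}$.*

*Proof.* The partial derivatives of $U$ are $1+ts/\sqrt{1+t^2}>0$ and $s/\sqrt{1+t^2}-t\le0$. Fix $r>0$. If $r\ge p+q$, the constraints are infeasible or force $b=0<a$, so the value is $+\infty$. If $r<p+q$, monotonicity shows that the best pair is $a=r^2/(p+q)$, $b=\sqrt{r^2-a^2}$. Its value is

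$$2r\operatorname{arsinh}(a/b)=2r\operatorname{artanh}\frac{r}{p+q}.$$

This increases with $r$, and it equals $\mathrm J(p,q)$ at $r=|p-q|$. The choice $r=0$ is feasible exactly when $p=q\ge0$, and it gives $0$. This proves (5).

Both sides of (6) have the same domain. On that domain, (6) is the identity $p\ln\frac pq=p\ln\frac p{p+q}+p\ln\frac{p+q}q$. ∎

**Remark 3.3.** If $p,q>0$, choose $r\in\,]|p-q|,p+q[$, then $a\in\,]r^2/(p+q),r[$, and $b>0$ small. This point is interior for every term of (5). Also, $(p,p+q)$ is interior to the domains of $U$ and $V$. The reformulated problems therefore inherit the qualification condition used for the splitting algorithms in [1].

### 3.2 Classification

For $\theta\in\,]0,1[$, let $Z_\theta$ be the set of all coordinates of solutions $c$ to systems

$$c=\theta Mc+b,\qquad M\in\mathbb Q_+^{n\times n},\quad b\in\mathbb Q_+^n,\quad M\mathbf 1+b\le\mathbf 1.\tag{7}$$

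Since $c=\sum_k\theta^kM^kb$, these are discounted absorption probabilities of finite Markov chains with rational transitions. The set $Z_\theta$ lies in $[0,1]$ and contains $0$. It is closed under rational convex combinations, as one sees by juxtaposing systems and adding a row.

**Theorem 3.4.** *Let $\Psi\ne\Phi$ be generators from (2). Then $\Psi$ weakly reduces to $\Phi$ if and only if $\Psi\preceq\Phi$, and this happens exactly in the following cases.*

1. *$\Psi$ is $I_\beta$ or $R_\beta$, with $\beta$ rational.*
2. *$\Phi=\mathrm{KL}$, and $\Psi$ is $\mathrm J$, $\mathrm{JS}$ or some $I_\beta$.*
3. *$\Phi=I_\alpha$, $\Psi=I_\beta$, and $\beta=z_1/(z_1+z_2)$ for some positive $z_1,z_2\in\mathbb Q_+\alpha+\mathbb Q_+(1-\alpha)$.*
4. *$\Phi=R_\alpha$, $\Psi=I_\beta$, and $\beta=z_1/(z_1+z_2)$ for some positive $z_1,z_2\in Z_{1-1/\alpha}$.*
5. *$\Phi=R_\alpha$, $\Psi=R_\beta$, and $1-1/\beta\in Z_{1-1/\alpha}$.*

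*In addition, $\mathrm{KL}\preceq\{\mathrm J,\mathrm{JS}\}$.*

The proof occupies Sections 4–6. By case 2, the functions $U$ and $V$ also suffice for JS and for every $I_\alpha$.

**Example 3.5.** Let $\alpha>2$ be transcendental, and let $\theta=1-1/\alpha$. The orders $2\alpha$ and $\alpha+1$ correspond to $(1+\theta)/2$ and $1/(2-\theta)$, which lie in $Z_\theta$. The orders $\alpha/2$ and $\alpha^2$ correspond to $2\theta-1$ and $2\theta-\theta^2$. These are not in $Z_\theta$, because each element of $Z_\theta$ is $g(\theta)$ for some $g\in\mathbb Q(X)$ with nonnegative Taylor coefficients, and $g(\theta)$ determines $g$.

On the other hand, $R_{\alpha^2}(p,q)=R_\alpha(R_\alpha(p,q),q)$. Thus constraints of the form $R_\alpha(p,q)\le r$ express $R_{\alpha^2}$, whereas $R_\alpha$ penalties do not.

## 4 Connection with lifts of epigraphs

A generator $\Phi$ is the support function of $C_\Phi=\partial\Phi(0)$, a mirror image of the conjugate epigraph studied in [1]. Direct computation gives

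$$C_{\mathrm{KL}}=\{u:e^{u_1}\le1-u_2\},\qquad C_{\mathrm{JS}}=\{u:e^{u_1}+e^{u_2}\le2\}.$$

Up to affine changes of coordinates, $C_{I_\alpha}$ and $C_{R_\alpha}$ are, respectively,

$$H_\alpha=\{(x,y):x,y>0,\ x^\alpha y^{1-\alpha}\ge1\},\qquad P_\theta=\{(x,y):y\ge0,\ x\le y^\theta\},$$

where $\theta=1-1/\alpha$.

A *lift* of $C$ over a family of closed convex planar sets is a representation

$$C=\{u:\ \exists\, w_1\in B_1,\dots,w_m\in B_m,\ (u,w)\in S\},$$

where each $B_j$ is in the family and $S$ is convex and semialgebraic. It is a *Lorentz lift* if $S$ is a projection of a set defined by Lorentz cone constraints.

We will twice use the following form of facial reduction. Consider a convex feasible set, and one of its constraints, given by a Lorentz cone or a planar set with nonempty interior. If no feasible point satisfies this constraint strictly, then the cone or set can be replaced by a proper face, which is polyhedral. After these replacements, averaging gives a feasible point that satisfies all nonpolyhedral constraints of these two kinds strictly.

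**Proposition 4.1.** *Let $\Psi$ be a generator, and let $\mathcal F$ be a set of generators.*

1. *If $C_\Psi$ has a Lorentz lift over $\{C_\Phi:\Phi\in\mathcal F\}$, then $\Psi\preceq\mathcal F$.*
2. *If $\Psi$ weakly reduces to $\mathcal F$, then $C_\Psi$ has a lift over $\{C_\Phi:\Phi\in\mathcal F\}$.*

*Proof.* 1. Write the constraints as $B_kv+b_k\in D_k$, where $v$ consists of $u$ and the auxiliary variables. After facial reduction, Fenchel duality [15, Theorems 16.3 and 20.1] gives

$$\Psi(z)=\min\Big\{\sum_k\big(\iota_{D_k}^*(z_k)-\langle b_k,z_k\rangle\big):\ \sum_kB_k^\top z_k=(z,0)\Big\}.$$

Each $\iota^*_{D_k}$ is a member of $\mathcal F$, the indicator function of a reflected Lorentz cone, or the value of a linear program. This is a reduction.

2. Let $f$ be the objective in (3). Translate $x$ so that $f(0,0)=\Psi(0)=0$. Let $g_k$ be the directional derivative of $f_k$ at $a_k$, with values in $[-\infty,+\infty]$.

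If $f_k\in\mathcal F$ and $a_k=0$, then $g_k=f_k$. In every other case, $g_k$ is semialgebraic:

- For semialgebraic $f_k$, this follows from quantifier elimination.
- For differentiable $f_k$, the function $g_k$ is linear.
- In one variable, $g_k$ is determined by $g_k(\pm1)$.
- For a planar indicator function, $g_k$ is the indicator function of a planar convex cone.
- For a generator and $a_k\ne0$, we have $g_k(v+\tau a_k)=g_k(v)+\tau f_k(a_k)$, which brings us back to one variable.

The convex cone $Q=\bigcap_kA_k^{-1}\{g_k<+\infty\}$ is therefore semialgebraic. Let $g=\sum_kg_k\circ A_k$ on $Q$, and $g=+\infty$ elsewhere. Then

$$\Psi(z)\le\lim_{\varepsilon\downarrow0}f(\varepsilon z,\varepsilon x)/\varepsilon=g(z,x)\le f(z,x).$$

Hence all $g_k\circ A_k$ are finite on $Q$, and $\Psi(z)=\inf_xg(z,x)$.

Let $I$ be the set of indices such that $f_k\in\mathcal F$, $a_k=0$, and $A_kQ$ meets the interior of $\operatorname{dom}f_k$. If only the last condition fails, then $A_kQ$ lies in a ray, on which $f_k$ is linear. Thus $g=G+\sum_{k\in I}f_k\circ A_k$, where $G$ is convex and semialgebraic with domain $Q$.

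For $k\in I$, the set $A_k(\operatorname{ri}Q)$ lies in the interior of $\operatorname{dom}f_k$. By [15, Theorems 23.8 and 23.9],

$$\partial g(0)=\partial G(0)+\sum_{k\in I}A_k^\top C_{f_k}.$$

Since $u\in C_\Psi$ if and only if $(u,0)\in\partial g(0)$, this is a lift. ∎

## 5 Explicit reductions

### 5.1 Kullback–Leibler divergence and its symmetrizations

Case 2 of Theorem 3.4 follows from the classical identities

$$
\begin{aligned}
\mathrm J(p,q)&=\mathrm{KL}(p,q)+\mathrm{KL}(q,p),\\
\mathrm{JS}(p,q)&=\mathrm{KL}(p,\tfrac{p+q}2)+\mathrm{KL}(q,\tfrac{p+q}2),\\
I_\alpha(p,q)&=\min_r\ \alpha\,\mathrm{KL}(r,p)+(1-\alpha)\mathrm{KL}(r,q).
\end{aligned}
$$

Positive weights can be absorbed into the arguments, by homogeneity.

**Proposition 5.1.** *We have $\mathrm{KL}\preceq\{\mathrm J,\mathrm{JS}\}$. Moreover, $\mathrm J\preceq\mathrm{KL}_+$, where $\mathrm{KL}_+=\mathrm{KL}+\iota_{\{p\ge q\}}$.*

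*Proof.* The function $k(y)=\sqrt y/(3-\sqrt y)$ has derivative $3/(2\sqrt y(3-\sqrt y)^2)$, which decreases on $]0,1]$. Hence $\{(1,y,v):0\le y\le1,\ 0\le v\le k(y)\}$ is a compact convex semialgebraic planar set. The cone $Q$ that it generates is representable with Lorentz cones [7, Theorem 0.1 and Proposition 1.6].

The function $\mathrm J(m+b,b)=m\ln(1+m/b)$ is nonincreasing in $b$. At $b=mk(q/m)$, it equals $m\ln(3\sqrt{m/q})$. Taking $m=p+q$, we obtain

$$\mathrm{KL}(p,q)=\mathrm{JS}(p,q)+q-p-m\ln18+\min_b\{2\mathrm J(m+b,b):(m,q,b)\in Q\}.$$

For the second statement, we claim that

$$\mathrm J(p,q)=\min_{r,b}\{\mathrm{KL}_+(r,b)+r-b:\ |p-q|\le r,\ \ 2r^2\le(r-b)(m+r)\}.$$

For $0<r<m$, the best choice is $b=r(m-r)/(m+r)$, with value $2r\operatorname{artanh}(r/m)$. We conclude as in the proof of (5). ∎

### 5.2 Rényi and $I_\alpha$ divergences

An inequality $w\le\prod_i x_i^{r_i}$, with $x_i\ge0$, $r_i\in\mathbb Q_+$ and $\sum r_i\le1$, is representable with Lorentz cones [6]. Together with Proposition 4.1, this gives case 1 of Theorem 3.4.

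**Proposition 5.2.** *In cases 3–5 of Theorem 3.4, $\Psi\preceq\Phi$.*

*Proof.* It suffices to construct Lorentz lifts.

*Case 3.* Write $z_l=m_{1l}\alpha+m_{2l}(1-\alpha)$ with $m_{il}\in\mathbb Q_+$, and rescale so that $m_{i1}+m_{i2}\le1$. Then $(x,y)\in H_\beta$ if and only if $x,y\ge0$ and some $w\in H_\alpha$ satisfies $w_i\le x^{m_{i1}}y^{m_{i2}}$ for $i=1,2$.

*Case 5.* Let $c$ solve (7), with $0<c_1<1$. We claim that $(x,y)\in P_{c_1}$ if and only if $y\ge0$ and there are nonnegative vectors $v,w$ such that

$$x\le v_1,\qquad (w_i,v_i)\in P_\theta,\qquad v_i\le y^{b_i}\prod_lw_l^{M_{il}}.$$

For necessity, take $v_i=y^{c_i}$ and $w_i=v_i^\theta$, or $v=w=0$ if $y=0$. Conversely, let $\tilde y>y$ and $\tau=\max\{1,\max_iv_i/\tilde y^{c_i}\}$. The constraints give $v_i\le\tau^\theta\tilde y^{c_i}$, so $\tau=1$. Letting $\tilde y\downarrow y$ yields $x\le y^{c_1}$.

*Case 4.* After halving, we may assume that $z_1,z_2<1$. Then $(x,y)\in H_\beta$ if and only if $(a,x)\in P_{z_1}$, $(b,y)\in P_{z_2}$ and $1\le ab$ for some $a,b$. The previous case provides lifts of $P_{z_1}$ and $P_{z_2}$. ∎

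## 6 Impossible reductions

We use two o-minimal structures: the real exponential field $\mathbb R_{\exp}$ [16], and the real field $\mathbb R^{\mathbb R}_{\rm an}$ with restricted analytic functions and all real powers [17]. Both have definable choice. In both, the germs of definable functions of one variable form an ordered field that is closed under differentiation, and every germ has a limit in $[-\infty,+\infty]$ [18].

### 6.1 Logarithmic divergences

Let $\mathbb H$ be the field of germs at $s=+\infty$ that are definable in $\mathbb R_{\exp}$. For an $\mathbb R$-linear derivation $\delta$ of $\mathbb H$, set

$$\lambda_\delta(f)=\delta f-e^{-f}\delta(e^f).$$

This map is $\mathbb Q$-linear and vanishes on $\mathbb R$. It is zero for $\delta=d/ds$, but not for a general derivation. The next lemma is essentially due to Ax [13], and Appendix A gives a proof.

**Lemma 6.1.** *Let $a_j,f_j\in\mathbb H$. If $\sum_ja_j\lambda_\delta(f_j)=0$ for every $\delta$, then $\sum_ja_j\otimes f_j=0$ in $\mathbb H\otimes_{\mathbb Q}(\mathbb H/\mathbb R)$.*

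An *exponential lift* of $C$ is a representation

$$C=\{u:\exists\,x,y,\ (u,x,y)\in S,\ e^{x_j}\le y_j\text{ for all }j\},$$

with $S$ convex and semialgebraic. It is *one-sided* if $x\ge0$ at all feasible points, or $x\le0$ at all feasible points.

**Lemma 6.2.** *Consider an exponential lift of $C$, and let $u,n\in\mathbb H^2$ satisfy $u(s)\in C$ and $n(s)\in N_C(u(s))$. There exist a feasible germ $(u,x,y)$ and germs $\mu_j\ge0$ such that $y_j=e^{x_j}$ whenever $\mu_j\neq0$, and such that, for every $\delta$,*

$$\langle n,\delta u\rangle=\sum_j\mu_j\lambda_\delta(x_j),\tag{8}$$

$$\langle\delta n,\delta u\rangle\ge\sum_j(\delta\mu_j)\,\lambda_\delta(x_j)+\sum_j\mu_j\Big(\frac{\delta y_j}{y_j}\Big)^2.\tag{9}$$

*Proof.* By facial reduction, we may assume that some feasible point satisfies all exponential inequalities strictly. Every feasible point above $u(s)$ maximizes $\langle n(s),\cdot\rangle$. Hence the constraints $x_j-\ln y_j\le0$ have multipliers $\mu_j\ge0$, satisfying complementary slackness, such that

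$$v=(u,x,y)\in S,\qquad \nu=\big(n,(-\mu_j)_j,(\mu_j/y_j)_j\big)\in N_S(v).\tag{10}$$

We choose these data definably in $s$.

Condition (10) is a semialgebraic relation between $v$ and $\nu$. Any two pairs in this relation satisfy $\langle\nu,v'-v\rangle\le0$. By Tarski's principle, this remains true in every ordered extension of $\mathbb R$.

Order the Laurent series field $\mathbb H((\varepsilon))$ by taking $\varepsilon$ positive and infinitesimal. The map $\sigma=\sum_k\varepsilon^k\delta^k/k!$ is an ordered field embedding of $\mathbb H$ into it that fixes $\mathbb R$. Thus $(\sigma v,\sigma\nu)$ also satisfies the relation, and

$$\langle\nu,\sigma v-v\rangle\le0\le\langle\sigma\nu,\sigma v-v\rangle.$$

The coefficients of $\varepsilon$ give $\langle\nu,\delta v\rangle=0$. Subtracting the two expressions and taking the coefficient of $\varepsilon^2$ gives $\langle\delta\nu,\delta v\rangle\ge0$. In coordinates, these are (8) and (9). ∎

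**Proposition 6.3.** *Let $\beta\in\,]0,1[$ be irrational. Then $P_\beta$ has no exponential lift, and $H_\beta$ has no one-sided exponential lift.*

*Proof.* Suppose otherwise, and apply Lemma 6.2 with

$$
\begin{aligned}
u&=(e^{\beta s},e^s),& n&=(1/u_1,\,-\beta/u_2)&&\text{for }P_\beta,\\
u&=(e^{(1-\beta)s},e^{-\beta s}),& n&=(-\beta/u_1,\,-(1-\beta)/u_2)&&\text{for }H_\beta.
\end{aligned}
$$

In both cases, $\langle n,\delta u\rangle=\beta\lambda_\delta(s)-\lambda_\delta(\beta s)$. By (8) and Lemma 6.1,

$$\sum_j\mu_j\otimes x_j=\beta\otimes s-1\otimes\beta s.\tag{11}$$

Applying the $\mathbb Q$-bilinear map $(a,f)\mapsto(\delta a)\lambda_\delta(f)$ to (11) shows that the first sum in (9) vanishes.

For $P_\beta$, inequality (9) now gives $\beta(\delta u_2/u_2)^2\ge(\delta u_1/u_1)^2$. But $u_1$ and $u_2$ are algebraically independent over $\mathbb R$, so some derivation has $\delta u_1=1$ and $\delta u_2=0$. This is a contradiction.

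For $H_\beta$, inequality (9) with $\delta=d/ds$ gives

$$\sum_j\mu_j(x_j')^2\le\beta(1-\beta).$$

Let $c_j=\lim x_j'=\lim x_j/s$, and let $E=\{j:0<|c_j|<\infty\}$. The above bound shows that $\mu_j\to0$ if $|c_j|=\infty$, and that $\mu_j$ has a finite limit $m_j\ge0$ if $j\in E$.

The map $f\mapsto\lim f/s$ is defined on the germs that are $O(s)$. Extend it to a $\mathbb Q$-linear map $\pi:\mathbb H/\mathbb R\to\mathbb R$. For an additive function $A:\mathbb R\to\mathbb R$, apply $(a,f)\mapsto aA(\pi f)$ to (11) and let $s\to+\infty$. The terms with $c_j=0$ are identically zero, so

$$\sum_{j\in E}m_jA(c_j)=\beta A(1)-A(\beta).$$

Taking $A$ to be the identity gives $\sum_{j\in E}m_jc_j=0$. Since the lift is one-sided, all $m_j$ vanish. Hence $A(\beta)=\beta A(1)$ for every additive $A$, which is false for irrational $\beta$. ∎

### 6.2 Power divergences

Let $\mathbb G$ be the field of germs at $t=0^+$ that are definable in $\mathbb R^{\mathbb R}_{\rm an}$. Miller [17] proved that every nonzero element of $\mathbb G$ has the form

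$$t^{r_0}F(t^{r_1},\dots,t^{r_d}),\tag{12}$$

where $r_0\in\mathbb R$, $r_1,\dots,r_d>0$, and $F$ is a convergent power series with $F(0)\ne0$. Each germ thus has a unique expansion $\sum a_ct^c$.

For an additive function $A:\mathbb R\to\mathbb R$, let $\sigma_A(\sum a_ct^c)=\sum a_ce^{A(c)}t^c$. This map preserves the form (12), and it is an automorphism of the ordered field $\mathbb G$ that fixes $\mathbb R$. It commutes with real powers of positive germs having $r_0=0$.

In the open positive quadrant, each set $B=H_\alpha$ or $P_\theta$ is given by $\langle\kappa_B,\ln w\rangle\le0$, where $\kappa_B=-(\alpha,1-\alpha)$ or $(1,-\theta)$, respectively. Scalar functions act on vectors coordinatewise. A *test function* is a finite maximum $\ell=\max_k(A_k+b_k)$, with $A_k$ additive and $b_k$ real, such that $\ell(0)=0$.

**Lemma 6.4.** *Let $B$ and $C$ be sets of type $H$ or $P$, and suppose that $C$ has a lift over $B$. Let $c\perp\kappa_C$. There are finitely many nonzero vectors $d^j\perp\kappa_B$ such that, for every test function $\ell$,*

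$$\big(\forall j\quad\langle\kappa_B,\ell(d^j)\rangle\le0\big)\quad\Longrightarrow\quad\langle\kappa_C,\ell(c)\rangle\le0.\tag{13}$$

*Proof.* Lift $u=(t^{c_1},t^{c_2})$ definably to $(u,w)\in S$. Write $w_j=\hat w_j+k_j$, where $k_j$ lies in the recession cone of $B$, which is a quadrant. We take $\hat w_j$ on the curve $\langle\kappa_B,\ln w\rangle=0$, or possibly $\hat w_j=0$ if $B$ is of type $P$. Let $d^j$ be the pair of leading exponents of $\hat w_j$, with $d^j=0$ if $\hat w_j=0$. We show that the nonzero $d^j$ have the required property.

Let $\ell$ satisfy the hypothesis in (13). Let $g$ be the maximum of the tangents to $r\mapsto r^2$ at $0$ and at the coordinates of the $d^j$. Then $\langle\kappa_B,g(d^j)\rangle<0$ whenever $d^j\ne0$. By considering $\ell+\eta g$ and letting $\eta\downarrow0$, we may assume that the hypothesis holds strictly.

For $N>0$, form the average

$$L=\frac{\sum_ke^{Nb_k}\sigma_{NA_k}}{\sum_ke^{Nb_k}}.$$

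Each $\sigma_{NA_k}$ preserves semialgebraic sets, so $L$ preserves $S$ and the recession cone of $B$. Moreover, $L$ multiplies the coefficient of $t^r$ by $e^{N\ell(r)+O(1)}$, where $O(1)$ is bounded independently of $N$.

If $d^j\ne0$ and $N$ is large, comparing leading terms gives $L\hat w_j\in B$. If $d^j=0$, every $\sigma_{NA_k}\hat w_j$ lies in $B$, so $L\hat w_j\in B$ by convexity. Thus $L(u,w)$ is feasible, and $Lu\in C$. This reads $N\langle\kappa_C,\ell(c)\rangle+O(1)\le0$, and we let $N\to\infty$. ∎

**Proposition 6.5.** *Let $\beta\in\,]0,1[$ be irrational.*

1. *If $H_\beta$ has a lift over $H_\alpha$, then $\beta=z_1/(z_1+z_2)$ with positive $z_i\in\mathbb Q_+\alpha+\mathbb Q_+(1-\alpha)$.*
2. *If $H_\beta$ has a lift over $P_\theta$, then $\beta=z_1/(z_1+z_2)$ with positive $z_i\in Z_\theta$.*
3. *If $P_\beta$ has a lift over $P_\theta$, then $\beta\in Z_\theta$.*

*Proof.* In parts 1 and 2, we apply Lemma 6.4 with $c=(1-\beta,-\beta)$. It then suffices to obtain $z_1c_1+z_2c_2=0$, with $z_1,z_2$ in the stated set and not both zero. In part 3, we take $c=(\beta,1)$.

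*Part 1.* Extend $c_1,c_2$ to a $\mathbb Q$-basis of the span of all exponents involved. Let $A_1,\dots,A_n$ be the coordinate functions, extended additively to $\mathbb R$. The test function

$$\ell=-A_1-A_2+N\max\{0,-A_1,-A_2,\pm A_3,\dots,\pm A_n\}$$

has $\ell(c_1)=\ell(c_2)=-1$, so it violates the conclusion of (13). Hence $\alpha\ell(d_1^j)+(1-\alpha)\ell(d_2^j)<0$ for some $j$. For large $N$, this forces $d_1^j,d_2^j\in\mathbb Q_+c_1+\mathbb Q_+c_2$. The equality $\alpha d_1^j+(1-\alpha)d^j_2=0$ is then the desired relation.

*Preparation for parts 2 and 3.* Here $d^j=(\theta e_j,e_j)$ with $e_j\ne0$, and the hypothesis in (13) is

$$\ell(\theta e_j)\le\theta\ell(e_j)\quad\text{for all }j.\tag{14}$$

View $\mathbb R$ as a vector space over $\mathbb Q$. A *vertex* of a finite set is an element that is not a rational convex combination of the others. By Farkas' lemma over $\mathbb Q$, an additive function strictly separates a vertex from the other elements.

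Let $T=\{0,c_1,c_2\}$ in part 2, and $T=\{0,1\}$ in part 3. Let $Y_0$ consist of $T$, $c_1$, $c_2$, and all $e_j$ and $\theta e_j$. As long as $Y_{n-1}$ has a vertex $v_n\notin T\cup\theta Y_{n-1}$, set $Y_n=Y_{n-1}\setminus\{v_n\}$. The process stops after some number $N$ of steps, at a set $Y\supset T$.

Every element of $Y$ is a rational convex combination of vertices of $Y$, hence of elements of $T\cup\theta Y$. The vector $y$ listing $Y$ therefore satisfies $y=\theta My+\sum_{\tau\in T}\tau b_\tau$, with nonnegative rational data such that $M\mathbf 1+\sum_\tau b_\tau=\mathbf 1$. Consequently,

$$Y\subset\sum_{\tau\in T\setminus\{0\}}\tau Z_\theta.\tag{15}$$

Choose functions $a_n$, each additive plus a constant, such that $a_n(v_n)=1$ and $a_n\le-1$ on $Y_n$. Choose $\rho\in\,]0,\theta]$ such that $\rho a_n\le1$ on $Y_0$ for all $n$. Let $\ell_0$ be a test function that equals a constant $-\eta\le0$ on $Y\setminus\{0\}$ and satisfies $|\ell_0|\le\rho^N$ on $Y_0$. Then

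$$\ell=\max\{\ell_0,\rho a_1,\dots,\rho^Na_N\}$$

agrees with $\ell_0$ on $Y$, and $\ell(v_n)=\rho^n$.

This test function satisfies (14). Indeed, if $\theta e_j\in Y$, then $\ell(\theta e_j)=-\eta\le-\theta\eta\le\theta\ell(e_j)$. If instead $\theta e_j=v_n$, then $e_j\notin Y_{n-1}$. Thus $e_j=v_m$ for some $m<n$, and $\rho^n\le\theta\rho^m$.

*Part 3.* Take $\ell_0=0$. By (13), $\ell(\beta)\le\beta\ell(1)=0$. Hence $\beta\in Y$, and (15) gives $\beta\in Z_\theta$.

*Part 2.* Suppose that $0$ is a vertex of $Y$. Choose an additive $A$ with $A\le-1$ on $Y\setminus\{0\}$, and take $\ell_0=\eta\max\{-1,A\}$ with $\eta>0$ small. Then $\ell(c_1)=\ell(c_2)=-\eta$, which contradicts (13).

So $0$ is a rational convex combination of nonzero elements of $Y$. By (15), each of them equals $z_1c_1+z_2c_2$ for a nonzero pair $(z_1,z_2)\in Z_\theta^2$. The same convex combination of these nonnegative pairs gives the desired relation. ∎

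### 6.3 Proof of Theorem 3.4

The reductions were constructed in Section 5. Conversely, suppose that $\Psi$ weakly reduces to $\Phi$ and that case 1 does not hold. By Proposition 4.1, $C_\Psi$ has a lift over $C_\Phi$.

*Let $\Psi=R_\beta$.* By Proposition 6.3, $\Psi$ does not weakly reduce to KL. By transitivity, it does not weakly reduce to J, JS or $I_\alpha$ either. Hence $\Phi=R_\alpha$, and Proposition 6.5 gives case 5.

*Let $\Psi=I_\beta$.* The set $C_{\rm JS}$ has a one-sided exponential lift, with exponents $u_i-\ln2\le0$. The set $C_{\mathrm{KL}_+}$ also has one, since

$$C_{\mathrm{KL}_+}=\{u:\exists\, x\ge\max\{u_1,0\},\ e^x\le1+x-u_1-u_2\}.$$

As $\mathrm J\preceq\mathrm{KL}_+$, Propositions 4.1 and 6.3 exclude $\Phi=\mathrm J$ and $\Phi=\mathrm{JS}$. Either $\Phi=\mathrm{KL}$, or Proposition 6.5 gives case 3 or 4.

*Let $\Psi\in\{\mathrm{KL},\mathrm J,\mathrm{JS}\}$.* If $\Phi$ were $I_\alpha$ or $R_\alpha$, then $\Psi$ would be definable in $\mathbb R_{\rm an}^{\mathbb R}$. As $t\downarrow0$, however, $\mathrm{KL}(1,t)$ and $\mathrm J(1,t)$ are equivalent to $-\ln t$, and $\mathrm{JS}(1,t)-\ln2$ is equivalent to $t\ln t$. This contradicts (12).

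If $\Phi$ were J or JS, then KL would weakly reduce to $\Phi$, either directly or through Proposition 5.1. So would every $I_\beta$, which we have just excluded. Hence $\Phi=\mathrm{KL}$, and case 2 holds. ∎

## 7 Conclusion

We have determined which of the classical divergences can replace one another as penalties in convex problems. We have also shown that two explicit proximity operators, together with projections onto Lorentz cones, suffice for all of them other than the Rényi divergences of irrational order.

These results concern exact reformulations. The reformulations add variables, and we have not run numerical experiments, so we make no claim about running time. We do not know whether the Lambert function can be avoided for the Kullback–Leibler divergence, as it can for the Jeffreys divergence.

## Appendix A. Proof of Lemma 6.1

We use the following result [14, Proposition 4]. Let $k\subset K$ be fields of characteristic zero, and let $c_r\in k$ be linearly independent over $\mathbb Q$. If $v\in K$ and nonzero $Y_r\in K$ satisfy $dv=\sum_rc_r\,dY_r/Y_r$ in the module of differentials $\Omega_{K/k}$, then all $Y_r$ are algebraic over $k$.

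After expanding in a basis, we may assume that the $f_j$ are $\mathbb Q$-linearly independent modulo $\mathbb R$. We must show that all $a_j$ vanish. If they do not, choose a nontrivial relation with minimal support and with one coefficient equal to $1$.

With $\partial=d/ds$, a direct computation gives $\partial\lambda_\delta(f)=\lambda_{[\partial,\delta]}(f)$. Differentiating the relation therefore gives $\sum_ja_j'\lambda_\delta(f_j)=0$ for all $\delta$. By minimality, all $a_j$ are real constants.

Write $a_j=\sum_rm_{jr}c_r$, with integers $m_{jr}$ and real numbers $c_r$ that are linearly independent over $\mathbb Q$. Set $v=\sum_ja_jf_j$ and $Y_r=\exp(\sum_jm_{jr}f_j)$. Since derivations separate the elements of $\Omega_{\mathbb H/\mathbb R}$, the relation says that $dv=\sum_rc_r\,dY_r/Y_r$.

Each $Y_r$ is thus algebraic over $\mathbb R$, hence constant. The independence of the $f_j$ forces all $m_{jr}$ to vanish, which is a contradiction. ∎

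## References

[1] M. El Gheche, G. Chierchia and J.-C. Pesquet, "Proximity operators of discrete information divergences," arXiv:1606.09552.

[2] P. L. Combettes and C. L. Müller, "Perspective functions: proximal calculus and applications in high-dimensional statistics," arXiv:1610.01478.

[3] L. M. Briceño-Arias and C. Vivar-Vargas, "Enhanced computation of the proximity operator for perspective functions," arXiv:2305.04999.

[4] L. M. Briceño-Arias, P. L. Combettes and F. J. Silva, "Proximity operators of perspective functions with nonlinear scaling," arXiv:2303.05337.

[5] H. A. Friberg, "Projection onto the exponential cone: a univariate root-finding problem," *Optim. Methods Softw.*, vol. 38, 2023.

[6] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[7] C. Scheiderer, "Second-order cone representation for convex sets in the plane," arXiv:2004.04196.

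[8] V. Chandrasekaran and P. Shah, "Relative entropy optimization and its applications," *Math. Program.*, vol. 161, 2017.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[10] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," arXiv:1902.06401.

[11] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[12] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[14] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, vol. 65, 1976.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

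[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[17] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, 1994.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
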